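\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Kt}{\mathcal{K}_\theta}
\newcommand{\bv}{\boldsymbol{v}}

\title{Uniformly Optimal Approximation by Diffeomorphic Neural Operators
Holds Exactly up to $H^{1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffeomorphic neural operator predicts a scalar field by composing its input
with a learned diffeomorphism. Taylor, Bihlo and Nave bounded its error in mean
square over the inputs by the residual of a regularized registration problem.
We determine exactly when the error can be controlled at every input. On a
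closed connected manifold of dimension at least two, one network comes within
$\varepsilon$ of the best error of any diffeomorphism, simultaneously on a
compact set of inputs, if the error is measured in $W^{\sigma,p}$ with
$\sigma p\le1$ and $\sigma<1$. This includes the critical space $H^{1/2}$. We
identify the best error and deduce that the approximable operators are
precisely those obeying the maximum principle. For all other $\sigma\ge0$ and
$1\le p<\infty$ the statement fails, and an $n$-dimensional set of inputs can
require $n+1$ networks. In the original $H^s$ setting we show that $n+1$
networks suffice, and we sharpen the mean-square bound to its optimal value.
\end{abstract}

\section{Introduction}

Operator learning replaces the repeated solution of a differential equation by
a trained map between function spaces. For architectures with a linear output
space, its basic guarantee is uniform approximation of continuous operators on
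compact sets \cite{KLM}. Several recent architectures instead predict a
deformation of the domain and pull the input back along it \cite{TBN,Flowers}.
The output is then confined to a nonlinear set which depends on the input, and
the classical guarantee no longer applies.

The diffeomorphic neural operators of Taylor, Bihlo and Nave \cite{TBN} have
the form $u\mapsto u\circ\Kt(u)$, with $\Kt(u)$ a diffeomorphism. Their main
theorem compares a network with a minimizer of an image registration energy.
Such minimizers need not depend continuously on $u$, so the theorem uses a
measurable selector and controls only an average over the inputs. It leaves open
whether a uniform bound is possible and which operators can be approximated.

\subsection{Approximation along group orbits}

A uniform bound requires knowing which fields lie near the orbit of the input.
It also requires reaching them by deformations that vary continuously with the
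input.

\textbf{Orbit Closures.} Brenier and Gangbo \cite{BG} showed that in dimension
at least two a bounded map is an $L^p$ limit of diffeomorphisms. Kazandjian,
Pozzoli and Sigalotti \cite{KPS} described the $L^p$ closure of the orbit of a
density under Hamiltonian diffeomorphisms. These results treat one map or one
field at a time, in norms without derivatives.

\textbf{Continuous Selection.} Lavenant and Savar\'e \cite{LS} showed that a
continuous transformation of probability measures may have a Borel transport
representation but no continuous one. The closest uniform result known to us is
due to Furuya, Nelsen and Cole \cite{FNC}. They approximate continuous
measure-to-measure operators by continuously chosen push-forwards, uniformly on
compact families satisfying a non-concentration condition. Their maps need not
be invertible, and their error is a Wasserstein distance. On the negative side,
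Dym, Lawrence and Siegel \cite{DLS} found topological obstructions to continuous
canonicalization for finite-dimensional group actions.

\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, replaces the average in
\cite[Theorem 4]{TBN} by a bound at every input. It also replaces the
registration residual by the smallest possible error, which turns out to be the
distance to an explicit convex set. The theorem holds in a range of Sobolev
norms that ends at, and includes, $H^{1/2}$. Theorem \ref{thm:obstruction} shows
that this range cannot be enlarged. Theorem \ref{thm:strong} describes what
remains true in the norm $H^s$ of \cite{TBN}. The main new tool is an explicit
reparametrization that removes unwanted oscillations of a field at vanishing
cost in the critical norm, continuously in all parameters.

\textbf{Organization.} Section \ref{sec:background} fixes the architecture and
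states the problem. Section \ref{sec:main} presents the results, and Section
\ref{sec:conclusion} discusses their scope. The proofs are in Appendix
\ref{app}.

\section{Background and Motivation}\label{sec:background}

\subsection{Lifting Operator Approximations}

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension
$d\ge2$. Let $G$ be the identity component of its group of smooth
diffeomorphisms, with the $C^\infty$ topology. Fields are real-valued, and
$\mathcal O_u=\{u\circ\varphi:\varphi\in G\}$ is the orbit of $u$. A
\emph{lift} on a compact metric space $\Lambda$ is a continuous map
$\Lambda\to G$ that is homotopic to the constant map $\id$.

For a vector field $\bv$ put $J(\bv)(x)=\exp_x\bv(x)$. Following the composite
encoder-decoder construction of \cite{TBN}, we consider
\begin{equation}\label{architecture}
\Kt(u)=J(\mathcal N^1_\theta(u))\circ\dots\circ J(\mathcal N^k_\theta(u)),
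\qquad
\mathcal N^i_\theta(u)=\sum_{j=1}^N n_{ij}\big(u(x_1),\dots,u(x_m)\big)\,
\boldsymbol e_j .
\end{equation}
Here the $x_l$ are points of $M$ and the $\boldsymbol e_j$ are smooth vector
fields. The $n_{ij}$ are networks with one hidden layer and a fixed continuous
non-polynomial activation. We call $\Kt$ a \emph{neural lift} on $K$ if every
factor lies in $G$ for every $u\in K$.

\begin{lem}\label{lem:neural}
Let $K\subset C(M)$ be compact and $r\ge1$ an integer. Every lift on $K$ is a
limit of neural lifts in $C^r$, uniformly on $K$. If $M=\mathbb T^d$, it is also
such a limit of $C^r$ diffeomorphisms $\id+\mathcal N_\theta(u)$, where
$\mathcal N_\theta$ is a single Fourier neural operator (FNO).
\end{lem}

All upper bounds below use the architecture only through this lemma. On the
torus they therefore hold for the one-factor FNO lift considered in \cite{TBN}.

\subsection{The Model Error}

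Fix $s>d/2+1$. We measure errors in $V=W^{\sigma,p}(M)$, where $\sigma\ge0$ and
$1\le p<\infty$. For $0<\sigma<1$ we use the norm
\[
\norm{f}_V^p=\norm{f}_{L^p}^p+\int_M\int_M
\frac{|f(x)-f(x')|^p}{d_M(x,x')^{d+\sigma p}}\,dx\,dx' .
\]
The \emph{model error} of an operator $\Phi$ at $u$ is
\begin{equation}\label{model}
E_V(u)=\inf_{\varphi\in G}\norm{\Phi(u)-u\circ\varphi}_V .
\end{equation}
No neural lift can have a smaller error at $u$.

Let $\Phi:H^{s+1}\to H^s$ be continuous, $K\subset H^{s+1}$ bounded, and $\mu$ a
probability measure. Theorem 4 of \cite{TBN} gives, for each $\varepsilon>0$, a
network with
\begin{equation}\label{old}
\Big(\int_K\norm{\Phi(u)-u\circ\Kt(u)}_{H^s}^2\,d\mu\Big)^{1/2}
<\Big(\int_K\norm{\Phi(u)-u\circ\tilde{\mathcal K}(u)}_{H^s}^2\,d\mu\Big)^{1/2}
+\varepsilon .
\end{equation}
Here $\tilde{\mathcal K}(u)$ minimizes the squared mismatch plus a penalty on the
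$H^s$ geodesic distance from $\id$. It is an $H^s$ limit of elements of $G$, so
its residual is at least $E_{H^s}(u)$. The strongest conceivable form of
\eqref{old} is therefore the following.

\begin{problem}\label{problem}
For which $V$ can one always find, given a compact $K\subset H^{s+1}$, a
continuous $\Phi:K\to V$ and $\varepsilon>0$, a neural lift whose error is less
than $E_V(u)+\varepsilon$ at every $u\in K$?
\end{problem}

\section{Uniform Approximation by Diffeomorphic Neural Operators}\label{sec:main}

The answer to Problem \ref{problem} is the condition
\begin{equation}\label{threshold}
\sigma p\le1\quad\text{and}\quad\sigma<1 ,
\end{equation}
in every dimension $d\ge2$. It says that $W^{\sigma,p}(\R)$ does not embed in
$L^\infty(\R)$. Under this condition the unwanted values of a field can be hidden
in thin layers. Otherwise the norm detects such layers.

\subsection{Deforming Families of Fields}\label{sec:families}

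Fix $1<q<\infty$, the critical space $W=W^{1/q,q}(M)$, and a compact metric space
$\Lambda$. A \emph{Lipschitz family} is a continuous function
$(\lambda,x)\mapsto f_\lambda(x)$ on $\Lambda\times M$ with
$\sup_\lambda\operatorname{Lip}f_\lambda<\infty$. We usually omit $\lambda$.
Hypotheses on families are imposed for every $\lambda$, and all constants and
compact sets are independent of $\lambda$.

\begin{definition}
For Lipschitz families $f$ and $g$, write $f\succeq g$ if for every
$\varepsilon>0$ there is a lift $\varphi$ on $\Lambda$ with
$\sup_\lambda\norm{f_\lambda\circ\varphi_\lambda-g_\lambda}_W<\varepsilon$.
\end{definition}

\textbf{Collapsing Excursions.} By a chart we mean an identification of an open
subset of $M$ with $\R^d$, with coordinates $(t,y)\in\R\times\R^{d-1}$. A
\emph{monotone family} is a jointly continuous real function $X_\lambda(t,y)$
that is uniformly Lipschitz in $(t,y)$, nondecreasing in $t$, and equal to $t$
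outside a compact set. It defines the map $\hat X(t,y)=(X(t,y),y)$, extended by
the identity to $M$. This map may collapse intervals. The first lemma says that
the behaviour of a field on the collapsed intervals can be discarded.

\begin{lem}\label{lem:collapse}
Let $f,g$ be Lipschitz families and $X$ a monotone family. Suppose that
$D=f-g\circ\hat X$ vanishes outside a compact subset of the chart, and that for
every $y$ we have $D\,\partial_tX=0$ for almost every $t$. Then $f\succeq g$.
\end{lem}

The proof reopens each collapsed interval with the length element
$\delta e^{-|D|/\delta}dt$. This turns every excursion of $D$, whatever its
shape, into a logarithmic spike. The smallness of logarithmic profiles in
critical norms is classical, and functions with small $H^{1/2}$ norm and large
amplitude were used on diffeomorphism groups in \cite{BBHM}.

\textbf{Importing Values.} A second coordinate lets a field borrow values from
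elsewhere. A \emph{column} of a closed coordinate box $R$ is a maximal segment of
$R$ parallel to the $y_1$-axis. Write $\operatorname{col}(x)$ for the column
through $x$.

\begin{lem}\label{lem:raise}
Let $f,g$ be Lipschitz families that agree outside $R$. Then $f\succeq g$ if
either
\[
f(x)\le g(x)\le\max_{\operatorname{col}(x)}f\ \text{ for all }x\in R,
\qquad\text{or}\qquad
f(x)\ge g(x)\ge\min_{\operatorname{col}(x)}f\ \text{ for all }x\in R .
\]
\end{lem}

Using long thin boxes whose columns pass near every point of $M$, we obtain a
global statement.

\begin{lem}\label{lem:global}
If $f,g$ are Lipschitz families with
$\min_Mf_\lambda\le g_\lambda\le\max_Mf_\lambda$ for all $\lambda$, then
$f\succeq g$.
\end{lem}

\subsection{Approximation up to the Threshold}\label{sec:below}

For $u\in C(M)$ define the closed convex set
$\mathcal C_u=\{w\in V:\min u\le w\le\max u\text{ a.e.}\}$.

\begin{thm}\label{thm:main}
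Assume \eqref{threshold}. Let $K\subset C(M)$ be a compact set of functions with
a common Lipschitz bound, for instance a compact subset of $H^{s+1}(M)$. Let
$\Phi:K\to V$ be continuous. Then
\[
E_V(u)=\operatorname{dist}_V(\Phi(u),\mathcal C_u)\qquad\text{for all }u\in K,
\]
and for every $\varepsilon>0$ there is a neural lift such that
\begin{equation}\label{new}
E_V(u)\le\norm{\Phi(u)-u\circ\Kt(u)}_V<E_V(u)+\varepsilon
\qquad\text{for all }u\in K .
\end{equation}
\end{thm}

No assumption is made on the stabilizers or critical points of the inputs, on the
dimension of $K$, or on the distance of $\Phi$ from the identity.

\begin{cor}\label{cor:max}
In the setting of Theorem \ref{thm:main}, $\Phi$ is a uniform limit on $K$ of
diffeomorphic neural operators if and only if $\min u\le\Phi(u)\le\max u$ for all
$u\in K$. For $V=L^p$ and any continuous $\Phi$,
\[
\inf_{\Kt}\,\sup_{u\in K}\norm{\Phi(u)-u\circ\Kt(u)}_{L^p}
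=\max_{u\in K}\norm{(\Phi(u)-\max u)_++(\min u-\Phi(u))_+}_{L^p}.
\]
\end{cor}

The approximable operators thus go well beyond transport. They include the heat
semigroup in $H^{1/2}$. On $\mathbb T^d$ they include, in every $L^p$ with
$p<\infty$, the entropy solution operator of $\partial_tu+\nabla\cdot F(u)=0$
with smooth flux, even after shocks form. Both operators are continuous on $K$
and obey the maximum principle.

\subsection{Approximation beyond the Threshold}\label{sec:above}

\textbf{A Topological Obstruction.} When \eqref{threshold} fails, uniform
approximation can be impossible although the model error is zero. In the next
statement, functions outside $V$ have infinite norm.

\begin{thm}\label{thm:obstruction}
Suppose that $\sigma p>1$ or $\sigma\ge1$, and let $n\ge1$. There are an
$n$-simplex $K\subset C^\infty(M)$, a continuous $\Phi:K\to K$ with
$\Phi(u)\in\mathcal O_u$ for all $u$, and $\varepsilon_0>0$, such that any
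continuous maps $\varphi_1,\dots,\varphi_n:K\to C(M,M)$ satisfy
\[
\sup_{u\in K}\ \min_{1\le i\le n}\norm{\Phi(u)-u\circ\varphi_i(u)}_V
\ge\varepsilon_0 .
\]
\end{thm}

The operator sorts $n+1$ bumps by height. Composing it with the nearest-point
projection onto $K$ extends it continuously to $H^{s+1}$. The case $n=1$
completes the solution of Problem \ref{problem}.

\textbf{Guarantees in $H^s$.} The obstruction disappears if we average over the
inputs, allow one more network, or assume that $\Phi$ is generated by transport.

\begin{thm}\label{thm:strong}
Let $\Phi:H^{s+1}\to H^s$ be continuous and write $E=E_{H^s}$.
\begin{enumerate}
\item[(a)] Let $K\subset H^{s+1}$ be a bounded Borel set and $\mu$ a Borel
probability measure with $\int_K\norm{\Phi(u)}^2_{H^s}d\mu<\infty$. Then, with the
infimum taken over neural lifts on $K$,
\[
\inf_{\Kt}\int_K\norm{\Phi(u)-u\circ\Kt(u)}_{H^s}^2\,d\mu=\int_KE(u)^2\,d\mu .
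\]
\item[(b)] Let $K\subset H^{s+1}$ be compact, of covering dimension at most $n$.
For every $\varepsilon>0$ there are neural lifts
$\mathcal K_0,\dots,\mathcal K_n$ with
\[
\sup_{u\in K}\ \min_{0\le i\le n}\norm{\Phi(u)-u\circ\mathcal K_i(u)}_{H^s}
<\sup_KE+\varepsilon .
\]
\item[(c)] Let $K\subset H^{s+1}$ be compact, and let $u\mapsto w_u$ be continuous
from $K$ to $C([0,1]\times M)$, with $w_u(0)=u$ and $w_u(1)=\Phi(u)$. Suppose that
$\partial_tw_u+\bv_u\cdot\nabla w_u=0$ for vector fields with
$\sup_u\norm{\bv_u}_{L^1([0,1];H^{s+1})}<\infty$. For every $\varepsilon>0$ there
is a neural lift with
$\sup_{u\in K}\norm{\Phi(u)-u\circ\Kt(u)}_{H^s}<\varepsilon$.
\end{enumerate}
\end{thm}

Part (a) is the optimal form of \eqref{old}, and its network returns a
diffeomorphism at every input in $K$. The number $n+1$ in (b) is sharp by Theorem
\ref{thm:obstruction}. In (c) the velocity need not depend continuously, or even
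measurably, on $u$.

\section{Conclusion}\label{sec:conclusion}

One diffeomorphic neural operator can always approach the model error uniformly
exactly when \eqref{threshold} holds. In that range the maximum principle is the
only constraint that survives in the limit. In stronger norms the topology of the
superlevel sets of the input also matters.

\textbf{Limitations.} The results concern scalar fields and a single application
of the operator, and they give no bound on network size. The maps built for
Theorem \ref{thm:main} are strongly distorted and need not preserve volume. On a
general manifold they use several factors in \eqref{architecture}, whereas
\cite[Theorem 4]{TBN} is formulated in one chart near the identity.

\textbf{Outlook.} It would be useful to know the least distortion needed for a
given accuracy, and the corresponding thresholds for volume-preserving lifts and
for vector-valued fields.

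\appendix
\section{Proofs for Sections \ref{sec:background} and \ref{sec:main}}\label{app}

\subsection{Section \ref{sec:background}}

\begin{proof}[Proof of Lemma \ref{lem:neural}]
Let $\varphi^t$ be a homotopy from $\id$ to the lift. For large $k$ the increments
$\varphi^{(i-1)/k}(u)^{-1}\circ\varphi^{i/k}(u)$ are uniformly $C^1$-close to
$\id$. They therefore equal $J(\bv_i(u))$ for $C^1$-small smooth vector fields
depending continuously on $u$. A partition of unity on $K$ approximates $\bv_i$
uniformly in $C^r$ by a finite sum $\sum_j\alpha_{ij}(u)\boldsymbol e_j$ with
$\alpha_{ij}\in C(K)$.

Polynomials in finitely many point values are dense in $C(K)$ by the
Stone--Weierstrass theorem. One-hidden-layer networks with a continuous
non-polynomial activation approximate continuous functions uniformly on compact
subsets of $\R^m$ \cite{LLPS}. We may thus replace the $\alpha_{ij}$ by networks.
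The vector fields remain $C^1$-small, so the factors remain in $G$. Continuity of
composition in $C^r$ gives the first claim.

On $\mathbb T^d$, lifting the homotopy to the universal cover gives
$\varphi(u)=\id+\bv(u)$ with $\bv:K\to C^\infty(\mathbb T^d,\R^d)$ continuous.
The uniform and $L^2$ topologies agree on $K$. By Dugundji's theorem, $\bv$
extends to a continuous map $L^2\to H^{r'}$, where $r'>r+d/2$. By
\cite[Theorem 5]{KLM}, FNOs with a smooth, Lipschitz, non-polynomial activation
approximate any continuous operator $H^a\to H^b$, $a,b\ge0$, uniformly on compact
sets. The second claim follows because diffeomorphisms form a $C^1$-open set.
\end{proof}

\subsection{Section \ref{sec:families}}

Write $[f]$ for the seminorm of $W$, whose kernel is $d_M(x,x')^{-d-1}$. Suppose
that $|f|\le A$, that $\operatorname{Lip}f\le L$, and that $f$ vanishes outside a
set $Z$. Then
\begin{equation}\label{basic}
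[f]^q\le C|Z|\int_0^\infty\min(2A,Lh)^q\,\frac{dh}{h^2}\le C|Z|A^{q-1}L .
\end{equation}
We use three elementary facts. All limits of families are uniform in $\lambda$.

\begin{enumerate}
\item[(P1)] \emph{Uniform convergence with a common Lipschitz bound implies
convergence in $W$.} This follows from \eqref{basic}.

\item[(P2)] \emph{The relation $\succeq$ is transitive. If $f\succeq g_n$ and
$g_n\to g$ in $W$, then $f\succeq g$.} The second claim is immediate. For the
first, let $f\succeq g\succeq h$, and choose a lift $\psi$ with
$\norm{g\circ\psi-h}_W<\varepsilon$. The $\psi_\lambda$ are uniformly
bi-Lipschitz, so composition with them has norm at most some $C_\psi$ on $W$.
Now choose $\varphi$ with $\norm{f\circ\varphi-g}_W<\varepsilon/C_\psi$. The lift
$\varphi\circ\psi$ has error less than $2\varepsilon$.

\item[(P3)] \emph{If $X$ is a monotone family, then $f\succeq f\circ\hat X$.} Let
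$X^\epsilon=(1-\epsilon)\rho_\epsilon*X+\epsilon t$, where $\rho_\epsilon$ is an
even, nonnegative, compactly supported mollifier on $\R^d$. Then $X^\epsilon$ is
smooth, equals $t$ outside a fixed compact set, and has
$\partial_tX^\epsilon\ge\epsilon$. It is continuous in $\lambda$ in the
$C^\infty$ topology. Linear interpolation with $t$ shows that $\hat X^\epsilon$
is a lift, and (P1) gives $f\circ\hat X^\epsilon\to f\circ\hat X$ in $W$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:collapse}]
Translate and dilate the chart so that $X=t$ and $D=0$ outside a compact subset
of $(0,1)^d$. Constants below do not depend on $\delta\in(0,1/2]$. Set
\[
\omega=e^{-|D|/\delta},\qquad I(t,y)=\int_0^t\omega(r,y)\,dr,\qquad
X^\delta(t,y)=\delta I(t,y)+\big(1-\delta I(1,y)\big)X(t,y)
\]
for $0\le t\le1$, and $X^\delta=t$ otherwise. The two definitions agree at $t=0$
and $t=1$, and $X^\delta=t$ when $y\notin(0,1)^{d-1}$. Since
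$\delta|\nabla_y\omega|\le C$, we have
\begin{equation}\label{Xdelta}
\operatorname{Lip}X^\delta\le C,\qquad|X^\delta-X|\le\delta,\qquad
\partial_tX^\delta\ge\delta\omega+\tfrac12\partial_tX .
\end{equation}
The hypothesis on $D$ gives
\begin{equation}\label{jacobian}
\partial_tX^\delta=\delta\omega\qquad\text{a.e. on }\{D\ne0\}.
\end{equation}
For fixed $\delta$, the derivative $\partial_tX^\delta$ is bounded away from zero.
Hence the inverse $\tau(\cdot,y)$ of $X^\delta(\cdot,y)$ is a monotone family. By
(P3),
\[
f\succeq f\circ\hat\tau=g\circ\hat X\circ\hat\tau+D\circ\hat\tau .
\]
By (P2), it suffices to show that the right side tends to $g$ in $W$ as
$\delta\to0$.

We first record a Lipschitz bound. Suppose that a Lipschitz function $\Theta$ is
$A$-Lipschitz in $y$ and satisfies $|\partial_t\Theta|\le A\,\partial_tX^\delta$
a.e. on each line. For $t=\tau(x,y)$ and $t'=\tau(x',y')$ we then have
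\[
|\Theta(t,y)-\Theta(t',y')|\le A|y-y'|+A|X^\delta(t,y')-x'|
\le CA\big(|x-x'|+|y-y'|\big).
\]
Thus $\operatorname{Lip}(\Theta\circ\hat\tau)\le CA$.

By \eqref{Xdelta} this applies to $\Theta=X$ with $A=C$. The map
$\hat X\circ\hat\tau$ is therefore uniformly Lipschitz. It is within $\delta$ of
the identity and equals the identity off the unit cube. By (P1),
$g\circ\hat X\circ\hat\tau\to g$ in $W$.

Next take $\Theta=e^{-D_+/\delta}$. It is $C\delta^{-1}$-Lipschitz, and
$|\partial_t\Theta|\le C\delta^{-1}\omega\le C\delta^{-2}\partial_tX^\delta$.
With $F=D_+\circ\hat\tau$, the function $\Gamma=e^{-F/\delta}$ is thus
$C\delta^{-2}$-Lipschitz. If $F(z)>F(z')$, then $F(z)>0$ and
\[
F(z)-F(z')=\delta\log\frac{\Gamma(z')}{\Gamma(z)}
\le\delta\log\Big(1+\frac{C|z-z'|}{\delta^2\Gamma(z)}\Big).
\]
By scaling, $\int_{\R^d}\log^q(1+a|h|)\,|h|^{-d-1}dh=C_qa$ for $a>0$, and $C_q$ is
finite because $q>1$. Therefore
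\[
\iint_{\R^d\times\R^d}\frac{|F(z)-F(z')|^q}{|z-z'|^{d+1}}\,dz\,dz'
\le C\delta^{q-2}\int_{\{F>0\}}\frac{dz}{\Gamma(z)} .
\]
The substitution $z=(X^\delta(t,y),y)$ and \eqref{jacobian} give
\[
\int_{\{F>0\}}\frac{dz}{\Gamma(z)}
=\int_{\{D>0\}}\frac{\partial_tX^\delta}{\omega}\,dt\,dy\le\delta .
\]
So the double integral is at most $C\delta^{q-1}$. Since $\Gamma\le1$, we also get
$|\{F>0\}|\le\delta$ and $\norm{F}_{L^q}^q\le C\delta$. As $F$ is supported in the
unit cube of the chart, $F\to0$ in $W$. The same argument applies to
$D_-\circ\hat\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:raise}]
Changing signs reduces the second case to the first.

\emph{Step 1: reduction to a cone.} We use cones as in McShane's extension
formula. Choose $L>0$ with $|g(x)-g(a)|\le L|x-a|_1$ for all $a\in R$ and
$x\in\R^d$. The cone $\beta_a(x)=g(a)-L|x-a|_1$ lies below $g$, and hence below
$f$ outside $R$. Given an $\epsilon$-net $a_1,\dots,a_N$ of $R$ for $|\cdot|_1$,
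put $f_0=f$ and $f_j=\max(f_{j-1},\beta_{a_j})$, with $f_j=f$ off the chart.

These families have a Lipschitz bound independent of the net, and
$g-2L\epsilon\le f_N\le g$. Each pair $(f_{j-1},f_j)$ satisfies the hypothesis of
the lemma, because $f\le f_{j-1}\le f_j\le g$. By (P1) and (P2) it suffices to
treat one such pair. After a translation we may thus assume that
\[
g=\max(f,\beta),\qquad\beta(t,y)=c(y)-L|t|,\qquad\beta\le f\text{ outside }R,
\]
where $R=R_0\times R'$ with $0\in R_0\subset\R$ and $R'\subset\R^{d-1}$.

\emph{Step 2: inserting the columns at $t=0$.} Let $Y$ be a compactly supported
smooth vector field on $\R^{d-1}$ that equals $\partial_{y_1}$ on $R'$, and let
$Y_r$ be its flow. Let $\ell$ be the length of the columns. Choose
$\vartheta\in C_c^\infty(-1,1)$ with $\vartheta(0)=0$ that takes every value in
$[-\ell,\ell]$ on each of $[-1,0]$ and $[0,1]$. Then
$S(t,y)=(t,Y_{\vartheta(t)}y)$ defines an element of $G$.

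Let $\pi_0$ be a nondecreasing Lipschitz function that vanishes on $[-1,1]$ and
equals $t$ for $|t|\ge2$. Let $0\le\zeta\le1$ be a smooth compactly supported
function equal to $1$ on $\operatorname{supp}Y$. Put
\[
\pi(t,y)=(1-\zeta(y))\,t+\zeta(y)\,\pi_0(t),\qquad
\tilde f=f\circ\hat\pi\circ S .
\]
Then $\pi(0,y)=0$, and $f\succeq\tilde f$ by (P2) and (P3). We claim:
\begin{enumerate}
\item[(i)] If $\pi(t,y)\ne0$, then $\tilde f(t,y)=f(\pi(t,y),y)$.
\item[(ii)] For every $y$, each of the half-lines $t\le0$ and $t\ge0$ contains a
point where $\pi(t,y)=0$ and $\tilde f(t,y)\ge c(y)$.
\end{enumerate}
Indeed, $S$ is the identity outside $[-1,1]\times\operatorname{supp}Y$, and $\pi$
vanishes on that set. This gives (i). For (ii) with $y\notin R'$, take $t=0$. If
$y\in R'$ and $|t|\le1$, then $\tilde f(t,y)=f(0,Y_{\vartheta(t)}y)$. On each half
of $[-1,1]$ this takes the value
$\max_{\operatorname{col}(0,y)}f\ge g(0,y)\ge c(y)$.

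\emph{Step 3: a running maximum.} For $t\le0$ define
\[
\Xi(t,y)=\min\Big\{\pi(t,y),\ \frac{\tilde f(t,y)-c(y)}L\Big\},\qquad
X(t,y)=\max_{r\le t}\Xi(r,y).
\]
For $t\ge0$ use the mirror formula
$X(t,y)=\min_{r\ge t}\max\{\pi(r,y),(c(y)-\tilde f(r,y))/L\}$. We give the
remaining checks for $t\le0$, since the other side follows by reflection.

We have $\Xi\le X\le\pi\le0$, and (ii) gives $X(0,y)=0$, so the two formulas
match. Outside a compact set, $\pi=t$ and $\tilde f=f\ge c+Lt$. There
$\Xi=\pi=t$, and so $X=t$. The function $\Xi$ is jointly continuous and uniformly
Lipschitz, and $X(t,y)=\sup_{h\ge0}\Xi(t-h,y)$ inherits both properties. Hence $X$
is a monotone family, and $D=\tilde f-g\circ\hat X$ has compact support in the
chart.

\emph{Step 4: $D=0$ wherever $\partial_tX>0$.} Fix $y$ and drop it from the
notation. Let $t<0$ with $\partial_tX(t)>0$, and put $\xi=X(t)$. Then $\xi<0$.
Also $\xi=\Xi(t)$, since otherwise $X$ would be constant near $t$.

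If $\xi=\pi(t)$, then (i) and the definition of $\Xi$ give
$\tilde f(t)=f(\xi)\ge c+L\xi=\beta(\xi)$. Hence $\tilde f(t)=g(\xi)$.

If $\xi<\pi(t)$, then $\tilde f(t)=c+L\xi=\beta(\xi)$. Each $\xi'\in(\xi,\pi(t))$
is negative and equals $\pi(r)$ for some $r<t$. Since $\Xi(r)\le\xi<\pi(r)$,
property (i) gives $f(\xi')=\tilde f(r)\le c+L\xi$. Letting $\xi'\downarrow\xi$
yields $f(\xi)\le\beta(\xi)$. Again $\tilde f(t)=g(\xi)$.

Lemma \ref{lem:collapse} now gives $\tilde f\succeq g$, and so $f\succeq g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Fix $\eta>0$. Choose $r_0>0$ with $2r_0\sup_\lambda\operatorname{Lip}f_\lambda
\le\eta$, and a finite $r_0$-net $P\subset M$. For $0<r\le r_0$ let
$B=\bigcup_{a\in P}B(a,r)$. Let $0\le\chi\le1$ be a $1/r$-Lipschitz function that
equals $1$ on $B$ and vanishes outside the balls $B(a,2r)$. Set
\[
h=\operatorname{sign}(g-f)\,(|g-f|-\eta)_+,\qquad z=(1-\chi)h .
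\]
By \eqref{basic}, $\norm{\chi h}_W^q\le C|P|r^{d-1}$, which tends to $0$ with $r$
because $d\ge2$. By (P1), $f+h\to g$ in $W$ as $\eta\to0$. By (P2) it therefore
suffices to prove $f\succeq f+z$.

The diffeomorphisms of a connected manifold of dimension at least two act
transitively on tuples of distinct points of any fixed length. So each $x\in M$
has a chart in which $x$ and all points of $P$ lie on the $y_1$-axis. In this
chart take a box containing these points in its interior, so thin that every
column meets every ball $B(a,r)$. By the choice of $P$,
\begin{equation}\label{columns}
\text{every column contains points }x^\pm\in B\text{ with }
f(x^+)\ge\max f-\eta,\quad f(x^-)\le\min f+\eta .
\end{equation}
Cover $M$ by the interiors of finitely many such boxes $R_1,\dots,R_m$, and take
a subordinate smooth partition of unity $\alpha_1,\dots,\alpha_m$. For
$0\le j\le m$ define
\[
f_j=f+(\alpha_1+\dots+\alpha_j)z_+,\qquad
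f_{m+j}=f+z_+-(\alpha_1+\dots+\alpha_j)z_- .
\]
All these families equal $f$ on $B$. The steps from $f_{j-1}$ to $f_j$ and from
$f_{m+j-1}$ to $f_{m+j}$ change nothing outside $R_j$.

We have $f_j\ge f_{j-1}$. At a point $x$ where the inequality is strict,
$z(x)>0$, and \eqref{columns} gives
\[
f_j(x)\le f(x)+h(x)=g(x)-\eta\le\max f-\eta
\le\max_{\operatorname{col}(x)}f_{j-1}.
\]
At the other points of $R_j$ the bound
$f_j(x)\le\max_{\operatorname{col}(x)}f_{j-1}$ is trivial. Lemma \ref{lem:raise}
gives $f_{j-1}\succeq f_j$.

Similarly, wherever $f_{m+j}(x)<f_{m+j-1}(x)$ we have $z(x)<0$ and
\[
f_{m+j}(x)\ge g(x)+\eta\ge\min f+\eta\ge\min_{\operatorname{col}(x)}f_{m+j-1}.
\]
Hence $f_{m+j-1}\succeq f_{m+j}$. By transitivity, $f\succeq f_{2m}=f+z$.
\end{proof}

\subsection{Section \ref{sec:below}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $p>1$, take $q=p$. If $p=1$, take $q>1$ with $\sigma<1/q$. In both cases $W$
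embeds continuously in $V$, in the second by H\"older's inequality. Put
$\bar E(u)=\operatorname{dist}_V(\Phi(u),\mathcal C_u)$. Since
$\mathcal O_u\subset\mathcal C_u$, we have $\bar E\le E_V$.

We first show that $\bar E$ is lower semicontinuous. Let $u_n\to u$ with
$\bar E(u_n)\to a$, and choose $w_n\in\mathcal C_{u_n}$ with
$\norm{\Phi(u_n)-w_n}_V\to a$. The $w_n$ are bounded in $L^\infty$, so a
subsequence converges weakly in $L^1$ to some $w$ with $\min u\le w\le\max u$.
The norm of $V$, extended by $+\infty$, is convex on $L^1$ and lower
semicontinuous by Fatou's lemma. It is thus weakly lower semicontinuous. Hence
$w\in\mathcal C_u$ and $\bar E(u)\le\norm{\Phi(u)-w}_V\le a$.

Next we select targets by the partition of unity argument of Michael
\cite{Michael}. Lipschitz functions are dense in $\mathcal C_u$, because
mollifying in charts and patching with a partition of unity preserves pointwise
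bounds. Let $T_u$ denote truncation to $[\min u,\max u]$. For Lipschitz $w$, the
map $u\mapsto T_uw$ is a Lipschitz family on $K$, so it is continuous into $V$ by
(P1). The sets
\[
\{u\in K:\norm{\Phi(u)-T_uw}_V<\bar E(u)+\varepsilon/3\},\qquad
w\text{ Lipschitz},
\]
therefore form an open cover of $K$. Take a finite subcover, given by
$w_1,\dots,w_N$, and a subordinate partition of unity $(\alpha_i)$. Then
$g_u=\sum_i\alpha_i(u)T_uw_i$ is a Lipschitz family with $g_u\in\mathcal C_u$ and
$\norm{\Phi(u)-g_u}_V<\bar E(u)+\varepsilon/3$.

Lemma \ref{lem:global}, with $\Lambda=K$ and $f_u=u$, gives a lift $\varphi$ with
$\sup_K\norm{g_u-u\circ\varphi(u)}_V<\varepsilon/3$. Lemma \ref{lem:neural} with
$r=1$, together with (P1), gives a neural lift with
$\sup_K\norm{u\circ\varphi(u)-u\circ\Kt(u)}_V<\varepsilon/3$. Thus
\[
E_V(u)\le\norm{\Phi(u)-u\circ\Kt(u)}_V<\bar E(u)+\varepsilon
\qquad\text{for all }u\in K.
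\]
Since $\varepsilon$ is arbitrary, $E_V=\bar E$, and \eqref{new} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
By \eqref{new}, the infimum of the uniform error is $\sup_KE_V$. As
$\mathcal C_u$ is closed, this vanishes exactly when $\Phi(u)\in\mathcal C_u$ for
all $u$. In $L^p$, the truncation $T_u\Phi(u)$ is a nearest point of
$\mathcal C_u$ to $\Phi(u)$, which gives the formula.
\end{proof}

\subsection{Section \ref{sec:above}}

\begin{proof}[Proof of Theorem \ref{thm:obstruction}]
In a chart, let $b_0\ge0$ be a smooth function supported in a ball and equal to
$1$ on a closed cube $Q$. Let $b_1,\dots,b_n$ be translates of $b_0$, with all
$n+1$ balls far apart. Put $\Omega_j=\{b_j>0\}$. For $\lambda$ in the standard
simplex $\Delta^n$ define
\[
u_\lambda=\sum_{j=0}^n\lambda_jb_j,\qquad
\Phi(u_\lambda)=\sum_{j=0}^n\lambda^*_jb_j ,
\]
where $\lambda_0^*\ge\dots\ge\lambda_n^*$ is the decreasing rearrangement of
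$\lambda$. Let $K=\{u_\lambda\}$. The map $\Phi$ is continuous. Since $d\ge2$, the
balls can be permuted by translating them along paths that keep them disjoint.
Isotopy extension then gives $\Phi(u)\in\mathcal O_u$.

For a continuous $e\in V$ and each coordinate direction $i$,
\begin{equation}\label{slices}
\int\sup_{x_i}|e(x)|^p\,d\hat x_i\le C\norm{e}_V^p ,
\end{equation}
where $x$ ranges over $Q$ and $\hat x_i$ denotes the other coordinates. For
$\sigma\ge1$ this follows from the one-dimensional embedding
$W^{1,p}\subset L^\infty$. For $1/p<\sigma<1$ it follows from
$W^{\sigma,p}(\R)\subset L^\infty(\R)$ and the Fubini property
$W^{\sigma,p}(\R^d)\subset L^p(\R^{d-1};W^{\sigma,p}(\R))$
\cite[Section 2.5.13]{Triebel}.

We claim that there is $\varepsilon_0>0$ with the following property. If
$\varphi\in C(M,M)$ and $e=u_\lambda\circ\varphi-\Phi(u_\lambda)$ satisfies
$\norm{e}_V<\varepsilon_0$, then
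\begin{equation}\label{majority}
m_j(\varphi):=\frac{|Q\cap\varphi^{-1}(\Omega_j)|}{|Q|}>\frac12
\qquad\text{for some }j\text{ with }\lambda_j>0 .
\end{equation}
Call a maximal axis-parallel segment of $Q$ good if $|e|<1/(n+1)$ on it. By
\eqref{slices} and Chebyshev's inequality, for small $\varepsilon_0$ the
proportion of segments that are not good is less than $1/(2d)$ in each direction.
On $Q$ we have $\Phi(u_\lambda)=\lambda_0^*\ge1/(n+1)$, so
$u_\lambda\circ\varphi>0$ on a good segment. By connectedness, $\varphi$ maps that
segment into a single $\Omega_j$ with $\lambda_j>0$.

Join two independent uniform points of $Q$ by changing one coordinate at a time.
Each of the $d$ maximal segments carrying this path is uniformly distributed among
those in its direction. With probability greater than $1/2$ they are all good, and
then both points are mapped into the same such $\Omega_j$. Hence
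$\sum_{j:\lambda_j>0}m_j^2>1/2$. Since $\sum_jm_j\le1$, this proves
\eqref{majority}.

We finish with a covering argument of Knaster--Kuratowski--Mazurkiewicz type.
Suppose that $\varphi_1,\dots,\varphi_n$ violate the conclusion, and let
\[
U_j=\{\lambda\in\Delta^n:\lambda_j>0\text{ and }
m_j(\varphi_i(u_\lambda))>1/2\text{ for some }i\},\qquad0\le j\le n .
\]
By Fatou's lemma, $m_j$ is lower semicontinuous under uniform convergence, so the
$U_j$ are open. They cover $\Delta^n$ by \eqref{majority}. A subordinate partition
of unity defines a continuous map $\Delta^n\to\Delta^n$ that sends every face into
itself. Such a map has degree one, and so it is onto. A preimage of the barycentre
lies in all $n+1$ sets $U_j$. But the $\Omega_j$ are disjoint, so at this point
each of the $n$ maps $\varphi_i$ has $m_j>1/2$ for at most one $j$. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
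In each case the closure $\bar K$ of $K$ in $C(M)$ is compact, and it suffices to
construct lifts on $\bar K$. Indeed, apply Lemma \ref{lem:neural} with $r>s+1$.
The resulting compositions converge uniformly and stay bounded in $H^{s+1}$. By
interpolation they converge in $H^s$, uniformly on $K$.

Parts (a) and (b) use the following gluing. Let $\psi_1,\dots,\psi_N\in G$, with
isotopies $\psi_j^t$ from $\id$, and let $Z_1,\dots,Z_N\subset\bar K$ be disjoint
compact sets. Choose continuous $\alpha_j:\bar K\to[0,1]$ equal to $1$ on $Z_j$
and to $0$ on the other $Z_i$. Then
\begin{equation}\label{glue}
\varphi(u)=\psi_1^{\alpha_1(u)}\circ\dots\circ\psi_N^{\alpha_N(u)}
\end{equation}
is a lift that equals $\psi_j$ on $Z_j$. Its values lie in a compact subset of $G$
that does not depend on the $Z_j$.

(a) The lower bound follows from \eqref{model}. Let $(\psi_j)$ be dense in $G$,
with $\psi_1=\id$. The continuous functions
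$E_N(u)=\min_{j\le N}\norm{\Phi(u)-u\circ\psi_j}_{H^s}$ decrease to $E$. By
dominated convergence, $\int_KE_N^2\,d\mu\to\int_KE^2\,d\mu$.

Fix $N$ and partition $K$ into Borel sets $A_j$ on which $\psi_j$ attains the
minimum. By inner regularity, there are compact $Z_j\subset A_j$ that leave out a
subset of $K$ of arbitrarily small measure. The error of \eqref{glue} equals $E_N$
on $\bigcup_jZ_j$. Elsewhere it is at most $\norm{\Phi(u)}_{H^s}+C_N$, which is
square-integrable and independent of the $Z_j$. Hence the infimum is at most
$\int_KE_N^2\,d\mu$ for every $N$.

(b) The sets
$\{u:\norm{\Phi(u)-u\circ\psi}_{H^s}<\sup_KE+\varepsilon/2\}$, $\psi\in G$, form
an open cover of $K$. By Ostrand's theorem \cite{Ostrand}, every open cover of a
compact metric space of dimension at most $n$ is refined by a finite closed cover
that splits into $n+1$ families of pairwise disjoint sets. Apply \eqref{glue} to
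each family.

(c) Let $A$ bound the velocities in $L^1H^{s+1}$. By the standard energy estimate
for the transport equation, all solutions with data in $K$ and velocity of norm at
most $A$ are uniformly bounded in $H^{s+1}$. By interpolation, $u\mapsto w_u$ is
then continuous into $C([0,1];C^1(M))$.

Fix $\eta>0$. Choose $u_1,\dots,u_N\in K$ and a partition of unity $(\alpha_i)$
such that $w_i:=w_{u_i}$ is within $\eta$ of $w_u$ in this space whenever
$\alpha_i(u)>0$. Choose smooth $\bv_i$ of norm at most $A$ with
$\norm{\bv_i-\bv_{u_i}}_{L^1L^\infty}<\eta$. Put
$\bar\bv=\sum_i\alpha_i(u)\bv_i$ and $\bar w=\sum_i\alpha_i(u)w_i$. The inverse
$\varphi(u)$ of the time-one flow of $\bar\bv$ defines a lift. Since
$\sum_i\alpha_i(\bar\bv-\bv_i)=0$,
\[
\partial_t\bar w+\bar\bv\cdot\nabla\bar w
=\sum_i\alpha_i\big[(\bar\bv-\bv_i)\cdot\nabla(w_i-w_u)
+(\bv_i-\bv_{u_i})\cdot\nabla w_i\big].
\]
The right side is at most $C\eta$ in $L^1L^\infty$. Integrating along the flow and
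using $|\bar w-w_u|\le\eta$ gives
$\norm{\Phi(u)-u\circ\varphi(u)}_\infty\le C\eta$. Both terms are bounded in
$H^{s+1}$ independently of $u$ and $\eta$, because $\bar\bv$ has norm at most $A$.
Interpolation gives
$\sup_K\norm{\Phi(u)-u\circ\varphi(u)}_{H^s}\le C\eta^{1/(s+1)}$.
\end{proof}

\end{document}
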